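# Uniform Consistency of Moving Average Regression Based on a Simple Recursion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $\hat m(x)$ be the $k$-nearest neighbour estimate of a Lipschitz regression function $m(x)$ on an interval, computed from independent responses with finite variances at given design points. Bjerve, Doksum & Yandell (1985) showed that $\hat m$ is uniformly consistent if the variances sum to $o(k^2)$ and the largest $k$-spacing of the design, endpoints included, tends to zero. We give a short, self-contained proof under the same assumptions. Its probabilistic part is the usual induction for the variance of a sum, with a positive part inserted at each step. The argument also gives convergence of the maximal error in mean square.

*Key words:* moving average, nearest neighbour, uniform consistency, Lindley's recursion.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses at real design points $x_1,\dots,x_n$, with means $m(x_i)$ and finite variances $\sigma^2(x_i)$. We estimate $m(x)$ by the average $\hat m(x)$ of the responses at the $k$ design points nearest to $x$. Our aim is a direct proof of the uniform consistency theorem of Bjerve, Doksum & Yandell (1985, section 6). That theorem assumes that $m$ is Lipschitz, that $\sum\sigma^2(x_i)=o(k^2)$, and that the largest $k$-spacing tends to zero. The errors need not be identically distributed, and their variances need not be bounded.

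Consistency of nearest neighbour estimates in $L^r$ was studied by Stone (1977), and maximal deviations by Révész (1979). Recent uniform bounds for local regression estimates with light-tailed errors are given by Bettinger, Portier & Saumard (2025). Bjerve *et al.* needed only second moments, and for this they relied on Kolmogorov's maximal inequality.

Our proof uses instead the recursion $U_j=(U_{j-1}+\varepsilon_j)^+$ of Lindley (1952), which also underlies the cumulative sum schemes of Page (1954). The device of squaring it and taking expectations appears in Kingman (1962). The closest earlier arguments are those of Newman & Wright (1981) and Matuła (1992), who used essentially this induction to bound maxima of partial sums of associated and negatively associated variables, respectively. The two quantities which we bound also occur in the work of Dubins, Gilat & Meilijson (2009) on the range of a martingale. Thus the moment inequality below is not new. What we add is its use, together with a covering argument for the bias, to prove the regression theorem from first principles.

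Section 2 contains the model and the one lemma that is needed. The random part of the error is bounded in section 3, and section 4 treats the bias and completes the proof. Section 5 compares the argument with the other available routes.

## 2. Preliminaries

For each $n$, the model is

$$Y_i=m(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\varepsilon_1,\dots,\varepsilon_n$ are independent, $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2(x_i)<\infty$. The design is fixed, or conditioned upon, and satisfies

$$a_n=x_0<x_1\le\dots\le x_n<x_{n+1}=b_n.$$

The endpoints $a_n$ and $b_n$ are finite but need not stay bounded. The $x_i$, the $\varepsilon_i$ and the integer $k$, $1\le k\le n$, may all depend on $n$. Suprema over $x$ are taken over $(a_n,b_n)$.

The estimate is

$$\hat m(x)=k^{-1}\sum_{i\in I(x)}Y_i, \tag{2.2}$$

where $I(x)$ indexes the $k$ points among $x_1,\dots,x_n$ nearest to $x$. As in (2.4) and (2.5) of Bjerve *et al.*, ties are settled by a fixed rule under which $I(x)$ is a block $\{p+1,\dots,p+k\}$ of consecutive indices. Put

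$$V_n=\sum_{i=1}^n\sigma^2(x_i),\qquad h_n=\max_{0\le j\le n-k+1}(x_{j+k}-x_j).$$

With $u^+=\max(u,0)$, define $U_0=L_0=0$ and

$$U_j=(U_{j-1}+\varepsilon_j)^+,\qquad L_j=(L_{j-1}-\varepsilon_j)^+,\qquad j=1,\dots,n.$$

The two parts of the lemma come from the two inequalities $u\le u^+$ and $(u^+)^2\le u^2$.

**Lemma**

*In the model (2.1),*

(i) $|\varepsilon_{p+1}+\dots+\varepsilon_q|\le U_n+L_n$ *for all* $0\le p<q\le n$;

(ii) $EU_n^2\le V_n$ *and* $EL_n^2\le V_n$.

*Proof.* (i) Summing $\varepsilon_j\le U_j-U_{j-1}$ over $j>p$ gives

$$\sum_{j>p}\varepsilon_j\le U_n-U_p\le U_n,\qquad p=0,\dots,n.$$

Changing the signs of the errors interchanges $U$ and $L$, so all these tail sums lie in $[-L_n,U_n]$. The sum in (i) is the difference of two of them.

(ii) The variable $U_{j-1}$ depends only on $\varepsilon_1,\dots,\varepsilon_{j-1}$, so it is independent of $\varepsilon_j$. Hence, successively for $j=1,\dots,n$,

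$$EU_j^2\le E(U_{j-1}+\varepsilon_j)^2=EU_{j-1}^2+\sigma^2(x_j). \tag{2.3}$$

Thus $EU_n^2\le V_n$, and a change of signs gives $EL_n^2\le V_n$. ∎

## 3. Finite sample uniform bounds for $E\hat m(x)$

The quantity $k\{\hat m(x)-E\hat m(x)\}$ is a sum of consecutive errors. By part (i) of the lemma,

$$\sup_x|\hat m(x)-E\hat m(x)|\le (U_n+L_n)/k. \tag{3.1}$$

Only (3.1) is needed for the theorem, but it also yields a confidence band. Part (ii) gives $E(U_n+L_n)^2\le4V_n$. By Markov's inequality, for $0<\alpha<1$ the band

$$\hat m(x)\pm(2/k)(V_n/\alpha)^{1/2} \tag{3.2}$$

contains $E\hat m(x)$ for all $x$ with probability at least $1-\alpha$. Since $U_n+L_n$ does not involve $k$, the coverage is also simultaneous in $k=1,\dots,n$. To compute the band one must know $V_n$ or an upper bound for it.

## 4. Bias and uniform consistency

Suppose that, for a constant $c$ not depending on $n$,

$$|m(x)-m(y)|\le c|x-y|,\qquad x,y\in(a_n,b_n). \tag{4.1}$$

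Every $x\in(a_n,b_n)$ lies in one of the intervals $[x_j,x_{j+k}]$, $0\le j\le n-k+1$. This interval has length at most $h_n$, and at least $k$ of the indices $j,\dots,j+k$ belong to $\{1,\dots,n\}$. So there are $k$ design points within $h_n$ of $x$, and therefore the $k$ nearest ones are within $h_n$ of $x$. It follows that

$$|E\hat m(x)-m(x)|\le k^{-1}\sum_{i\in I(x)}c|x_i-x|\le ch_n. \tag{4.2}$$

Adding (3.1) and (4.2), we have for every outcome

$$\sup_x|\hat m(x)-m(x)|\le ch_n+(U_n+L_n)/k. \tag{4.3}$$

**Theorem**

*In the model (2.1), let $m$ satisfy (4.1). Then $\sup_x|E\hat m(x)-m(x)|\le ch_n$ and*

$$\Big\{E\sup_x|\hat m(x)-m(x)|^2\Big\}^{1/2}\le ch_n+2V_n^{1/2}/k. \tag{4.4}$$

*In particular, suppose that as $n\to\infty$*

$$\sum_{i=1}^n\sigma^2(x_i)=o(k^2)\qquad\text{and}\qquad\max_{0\le j\le n-k+1}(x_{j+k}-x_j)=o(1). \tag{4.5}$$

*Then the bias tends to zero uniformly and, for every $\delta>0$,*

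$$P\Big\{\sup_{a_n<x<b_n}|\hat m(x)-m(x)|\le\delta\Big\}\to1.$$

*Proof.* The bias bound is (4.2). Taking $L^2$ norms in (4.3) and using part (ii) of the lemma gives (4.4). Under (4.5) the right side of (4.4) tends to zero, and Markov's inequality gives the last assertion. ∎

The conditions (4.1) and (4.5) are exactly (6.1)–(6.3) of Bjerve *et al.*, so their theorem is proved in full.

Note that independence was used only to remove the cross term in (2.3). The theorem therefore remains true for errors with finite variances satisfying $E(\varepsilon_j\mid\varepsilon_1,\dots,\varepsilon_{j-1})=0$.

If design points coincide, one might prefer to settle every tie in favour of the smallest index. Then $I(x)$ is a union of at most two blocks, and the theorem holds with 4 in place of 2 in (4.4).

## 5. Comparison with other proofs

The only earlier proof of the theorem known to us is the original one. It writes each moving sum as a difference of partial sums, bounds one-sided events by Kolmogorov's inequality, and combines them by two rounds of Bonferroni's inequality. For the bias it uses the explicit partition of $(a_n,b_n)$ into intervals on which $I(x)$ is constant.

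That proof can be shortened by bounding each moving sum by twice the largest absolute partial sum and then quoting the two-sided inequality of Kolmogorov, or the $L^2$ inequality of Doob. This gives the same constant as in (3.2), but it leaves the main step inside the quoted result. The usual proof of Kolmogorov's inequality fixes a level, splits the sample space according to the first passage of that level, and uses orthogonality on each piece. The usual proof of Doob's inequality adds an integration over levels. The pathwise proof of Acciaio *et al.* (2013) avoids first passage times by means of a summation identity for the running maximum, a completion of squares and a martingale transform.

In the proof above, this whole step consists of one telescoping sum and the single line (2.3). No maximal inequality is quoted, and no stopping time, union bound or martingale transform is used. The covering argument for (4.2) removes the partition as well, and treats the ends of the interval together with its interior.
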